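# Robust Core-Set Selection: Factor Two Is Optimal, Already in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-set active learning chooses a batch of $b$ pool points so that all but $\Xi$ points of the pool lie close to a labelled one. Sener and Savarese solve this robust $k$-Center problem with a mixed integer program in order to improve on a factor-two guarantee. The classical proof that two is optimal uses non-Euclidean metrics. It therefore leaves open whether an efficient method can do better on $\ell_2$ features.

We show that it cannot, unless P = NP. When centers are pool points and any fixed positive fraction of outliers is allowed, every approximation factor below two is NP-hard. This holds in the Euclidean plane and in every normed space of dimension at least two. In high Euclidean dimension, the hardness survives a small constant fraction of extra labels, and a small constant fraction of outliers even when the optimum needs far fewer. We complement these bounds with a rounding algorithm that uses $tb$ labels and attains factor $\sqrt{2+2/t}$ in Euclidean space. Our lower bounds need outliers, and we do not settle the case $\Xi=0$.

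## 1 Introduction

Labels are expensive, and a deep model cannot be retrained after every query. Labels are therefore requested in large batches. Sener and Savarese (2018) proposed to choose a batch by minimizing its covering radius in the feature space of the network. Farthest-first traversal minimizes this radius up to a factor of two. Their full method goes further: it lets a $10^{-4}$ fraction of the pool remain uncovered and optimizes with a mixed integer program (MIP). They report a gain in accuracy, but the MIP has no polynomial bound on its running time.

This raises a natural question: *can an efficient algorithm beat the factor two for the problem that this MIP solves?* General metric hardness does not answer it, because the features are Euclidean. For Euclidean $k$-Center, the known hardness factors have stayed below two since Feder and Greene (1988).

We answer the question negatively, assuming P ≠ NP.

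- With centers in the pool and any fixed positive outlier fraction, the approximation threshold is exactly two. This holds for every norm in dimension at least two (Theorem 1), so changing the norm or projecting to the plane does not help in the worst case.
- In high Euclidean dimension, there is a constant $c>0$ such that $(1+c)b$ labels and $cn$ outliers still do not suffice to beat two (Theorem 2). For small outlier fractions, the same barrier applies to deterministic learners of Lipschitz functions that query labels one at a time (Corollary 1).
- In Euclidean space, $2b$ labels suffice for factor $\sqrt3$, with no extra outliers (Theorem 3).

The proofs rest on one observation. In $k$-Center, every candidate center must itself be covered, and in Euclidean space this severely restricts a reduction. An outlier budget removes the restriction.

## 2 Related Work

We discuss earlier work by topic.

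**Core-Set Selection.** The problem we study is the one solved by Algorithm 2 of Sener and Savarese (2018). Axiotis et al. (2024) address the sensitivity of $k$-Center to outliers differently, through $k$-means and sensitivity sampling. We consider only the complexity of choosing the batch, and do not rely on a generalization bound for networks.

**$k$-Center.** Factor two is achievable (Gonzalez, 1985) and optimal in general metrics (Hsu and Nemhauser, 1979). Feder and Greene (1988) proved hardness $2$ in the $\ell_1$ and $\ell_\infty$ planes, and about $1.82$ in the Euclidean plane. Blank et al. (2026) still cite the latter bound. The largest Euclidean factor we have seen quoted is $1.93$ (Bandyapadhyay et al., 2022).

Our reductions draw a vertex cover instance with chains of points, an idea due to Feder and Greene. They also treat $k$-Supplier, where candidate centers are given separately and need not be covered. We use outliers to obtain such candidates inside the pool, and arrange that the remaining points are no better as centers.

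**Outliers.** Charikar et al. (2001) introduced robust $k$-Center and gave a 3-approximation. Chakrabarty et al. (2016) improved this to two. We know of no earlier matching Euclidean lower bound. Theorem 3 is a direct adaptation of their LP rounding, combined with a classical packing bound. The $\sqrt3$ case of that bound was used for $k$-Supplier by Nagarajan et al. (2013).

## 3 Problem Definition

A pool consists of points $\mathbf x_1,\dots,\mathbf x_n$ in a normed space, with repetitions allowed. We are given a nonempty labelled set $\mathbf s^0\subseteq[n]$, a budget $b$ and an outlier bound $\Xi$. For $\mathbf s\subseteq[n]$, let

$$
\Delta(i,\mathbf s)=\min_{j\in\mathbf s}\|\mathbf x_i-\mathbf x_j\|,\qquad
\delta_\Xi(\mathbf s)=\min\bigl\{r\ge0:\ |\{i:\Delta(i,\mathbf s)>r\}|\le\Xi\bigr\}.
$$

The robust core-set problem is

$$
OPT=\min_{\mathbf s^1\subseteq[n],\ |\mathbf s^1|\le b}\ \delta_\Xi(\mathbf s^0\cup\mathbf s^1).\tag{1}
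$$

An $\alpha$-approximation returns a batch of size at most $b$ whose value is at most $\alpha\cdot OPT$. Centers are pool points because only pool points can be labelled.

We write $\tau(G)$ for the size of a minimum vertex cover of a graph $G$. All graphs are simple and have no isolated vertices.

## 4 Method

### 4.1 Vertex Cover as Core-Set Selection

A *realization* of a graph $H$ at scale $\rho$ assigns a point to each edge, called a *client*, and a point to each vertex, called a *site*. We require two properties.

- **(R1)** Every client is within distance $\rho$ of the sites of both endpoints of its edge.
- **(R2)** For every client or site $p$, there is a vertex $v$ such that all clients at distance less than $2\rho$ from $p$ belong to edges incident to $v$.

By (R2), a ball of radius below $2\rho$ is no more useful than one vertex.

**Lemma 1.** *In a realization of $H$, some $\tau(H)$ sites cover all clients at radius $\rho$. Any $b'$ points chosen among the clients and sites leave at least $\tau(H)-b'$ clients at distance at least $2\rho$.*

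Our pools contain many copies of each client and one copy of each site. The outlier budget then pays for all the sites, while abandoning clients is costly. All proofs are in the appendix.

### 4.2 Hardness in the Plane

**Theorem 1.** *Every normed space of dimension at least two contains vectors $a_1,a_2$ for which the following holds. Consider pools in $\mathbb Za_1+\mathbb Za_2$, given by their integer coordinates, with $|\mathbf s^0|=1$.*

*(i) For every fixed rational $\xi\in(0,1)$ and $\Xi=\lfloor\xi n\rfloor$, it is NP-hard to distinguish $OPT\le1$ from $OPT\ge2$.*

*(ii) For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish these two cases:*

- *some batch of size at most $b$ leaves at most $n^\gamma$ points at distance greater than $1$;*
- *every such batch leaves more than $n^{1-\gamma}$ points at distance at least $2$.*

*For the $\ell_p$ planes, one can take the standard basis.*

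Part (i) includes the value $\xi=10^{-4}$ of Sener and Savarese. Repeated points are not essential: for each fixed $\alpha<2$, a small enough perturbation makes the points distinct and preserves hardness of $\alpha$-approximation.

### 4.3 Extra Labels, Extra Outliers and Adaptivity

A labelling budget is rarely exact, so one may hope that a little slack removes the difficulty. In high dimension it does not.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\xi\in(0,1)$ and let $\Xi=\lfloor\xi n\rfloor$. For Euclidean pools with integer coordinates, with the dimension part of the input, it is NP-hard to distinguish these two cases:*

- *$OPT\le2$;*
- *every batch of size at most $(1+c)b$ leaves more than $cn$ points at distance at least $4$.*

The constant $c$ does not depend on $\xi$. The algorithm may thus discard an arbitrarily large constant multiple of the number of points that the optimum discards.

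One may also hope that looking at the labels helps. Suppose that labels are the values of an unknown 1-Lipschitz function $f$. Labelling an optimal batch and predicting by the nearest labelled point gives error at most $OPT$ on all but $\Xi$ points.

**Corollary 1.** *Fix $\alpha<2$ and a rational $\xi\in(0,c/2]$, and let $\Xi=\lfloor\xi n\rfloor$. Unless P = NP, no deterministic polynomial-time learner making at most $(1+c)b$ adaptive queries can guarantee error at most $\alpha\cdot OPT$ on all but $\Xi$ points, for every Euclidean instance and every 1-Lipschitz $f$.*

### 4.4 Solving the Robust Problem

Fix an integer $t\ge1$ and let $\alpha_t=\sqrt{2+2/t}$. For a radius $r$, let $U=\{i:\Delta(i,\mathbf s^0)>\alpha_tr\}$. Consider the following linear constraints on variables $y_j\ge0$ for $j\in[n]$ and $w_i\in[0,1]$ for $i\in U$:

$$
\sum_jy_j\le b,\qquad
w_i\le\sum_{j:\|\mathbf x_i-\mathbf x_j\|\le r}y_j,\qquad
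\sum_{i\in U}w_i\ge|U|-\Xi.\tag{2}
$$

**Algorithm 1.**

1. Find the least $r$, among zero and the pairwise distances, for which (2) is feasible. Compute a solution $(y,w)$.
2. While $U$ has unassigned points, choose one, $i$, with largest $w_i$ and call it a representative. Assign to its cell $C_i$ all unassigned points of $U$ within distance $\alpha_tr$ of $\mathbf x_i$.
3. Return the $tb$ representatives with the largest cells, or all of them if there are fewer.

**Theorem 3.** *For Euclidean pools with rational coordinates, Algorithm 1 runs in polynomial time and returns a batch with $|\mathbf s^1|\le tb$ and $\delta_\Xi(\mathbf s^0\cup\mathbf s^1)\le\alpha_t\cdot OPT$. For $t=1$, the guarantee holds in every metric given by its distances.*

The case $t=1$ is the known factor two, extended to an initial labelled set. Theorem 1 shows that it is optimal.

## 5 Conclusion

Assuming P ≠ NP, the approximation threshold of the robust core-set problem (1) is two, even for two-dimensional Euclidean features. In high dimension, beating two requires a constant fraction of extra labels, and doubling the budget suffices.

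We fall short of the case $\Xi=0$, and our construction cannot reach it. It places sites midway between clients $x,z$ at distance $2$. Without outliers, some center $p$ must lie within distance $1$ of such a site. The parallelogram law gives $\|p-x\|^2+\|p-z\|^2\le4$. So $p$ is at distance less than $2$ from both clients, unless it coincides with one of them. Our lower bounds also do not cover centers placed outside the pool.

## A Proof for Lemma 1

By (R1), the sites of a minimum vertex cover are within distance $\rho$ of all clients.

Given $b'$ points, replace each by the vertex provided by (R2). These vertices cover every edge whose client is at distance less than $2\rho$ from a chosen point. If $u$ clients remain, adding one endpoint for each gives a vertex cover. Hence $b'+u\ge\tau(H)$. ∎

## B Proof for Theorem 1

We use three known facts.

1. Deciding whether $\tau(G)\le k$ is NP-hard for planar graphs of maximum degree three (Garey and Johnson, 1977).
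2. Such a graph can be drawn in polynomial time on a grid of polynomial size. Vertices are distinct grid points, and edges are grid paths that meet only at common endpoints (Tamassia and Tollis, 1989).
3. Replacing an edge by a path of three edges increases $\tau$ by exactly one (Poljak, 1974).

**The lattice.** In a two-dimensional subspace, choose unit vectors $a_1,a_2$ maximizing $|\det(a_1,a_2)|$. This is an Auerbach basis. For $v=\lambda a_1+\mu a_2$, maximality gives

$$
|\lambda|\,|\det(a_1,a_2)|=|\det(v,a_2)|\le\|v\|\,|\det(a_1,a_2)|.
$$

The same holds for $\mu$, so $\|v\|\ge\max(|\lambda|,|\mu|)$. Identify the lattice with $\mathbb Z^2$. A grid step has length $1$, and two lattice points at distance less than $2$ differ by at most $1$ in each coordinate. These are the only properties we use, and the standard basis of $\ell_p$ has both.

**The graph.** Draw $G$ as in Fact 2 and scale the drawing by $12$. Call the points of $(12\mathbb Z)^2$ on the drawing *nodes*. An edge $e$ is now a path with lattice positions $0,1,\dots,12\ell_e$.

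Put clients at all odd positions except $5$, and also at $4$ and $6$:

$$
1,\ 3,\ 4,\ 6,\ 7,\ 9,\ 11,\ \dots,\ 12\ell_e-1.
$$

There are $6\ell_e+1$ clients. Let $H$ be obtained by replacing each $e$ with a path of $6\ell_e+1$ edges, represented in order by these clients. By Fact 3,

$$
\tau(H)=\tau(G)+3\sum_e\ell_e .
$$

Set $b=k+3\sum_e\ell_e$, so that $\tau(G)\le k$ if and only if $\tau(H)\le b$.

The site of an original vertex is its point in the drawing. The site between consecutive clients at positions $i<j$ is at position $\lfloor(i+j)/2\rfloor$. Since $j-i\le2$, (R1) holds with $\rho=1$. Every node is a site, and its incident clients are exactly those one step away.

**Verifying (R2).** Let $p$ be a client or site. There are two cases.

Suppose $p$ is within one step of a node $o$. Any point of the drawing at distance less than $2$ from $p$ is then within two steps of $o$. No client is at a node or exactly two steps from one. So all the clients in question are incident to the vertex at $o$.

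Otherwise $p$ lies on a straight segment, at least two steps from the nodes at its ends. The only lattice points of the drawing at distance less than $2$ are $p$ and its two neighbors on the segment. Three consecutive positions contain at most two clients. If they contain two, these are consecutive clients and share a vertex. This proves (R2).

Let $m$ be the number of clients and $S$ the number of sites. Call additional lattice locations *remote* if they are at distance at least $2$ from the drawing and from each other.

**Part (i).** Set

$$
M=S+b+1,\qquad
n=\Bigl\lceil\frac{S+1}{\xi}+\frac{mM+1}{1-\xi}\Bigr\rceil,\qquad
\Xi=\lfloor\xi n\rfloor .
$$

Then $\Xi\ge S$ and $n-\Xi\ge mM+1$. The pool consists of:

- $M$ copies of each client;
- one copy of each site;
- $\Xi-S$ single remote points;
- $n-\Xi-mM$ copies of one further remote point, one of which forms $\mathbf s^0$.

This is $n$ points in total, and $n$ is polynomial in the size of $G$.

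If $\tau(H)\le b$, Lemma 1 gives a batch that covers all clients at radius $1$. At most $S+(\Xi-S)=\Xi$ points remain uncovered, so $OPT\le1$.

If $\tau(H)>b$, Lemma 1 shows that every batch leaves all $M$ copies of some client at distance at least $2$. It also leaves at least $\Xi-S-b$ single remote points at that distance. Together these are at least $\Xi+1$ points, so $OPT\ge2$.

**Part (ii).** Take $M=(S+m+2)^{\lceil1/\gamma\rceil}$ copies of each client, one copy of each site, and one remote point as $\mathbf s^0$. Then $M\le n\le(m+1)M$ and $n^\gamma\ge S+m+2$.

If $\tau(H)\le b$, some batch leaves at most $S\le n^\gamma$ points uncovered at radius $1$. Otherwise every batch leaves at least $M\ge n/(m+1)>n^{1-\gamma}$ points at distance at least $2$. ∎

## C Proof for Theorem 2

There is a constant $\theta\in(0,1]$ such that distinguishing $\tau(G)\le k$ from $\tau(G)>(1+\theta)k$ is NP-hard for graphs $G=(V,E)$ of maximum degree three (Arora et al., 1998; Alimonti and Kann, 2000). We may assume $|E|\le3k$, since otherwise $\tau(G)>k$.

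Replace every edge by a path of three edges to obtain $H$, and set $b=k+|E|\le4k$. Then $\tau(H)=\tau(G)+|E|$. The graph $H$ has $m=3|E|\le9k$ edges and $S\le2m$ vertices.

**The realization.** Use one coordinate per vertex of $G$, with unit vector $\mathbf e_v$. Use two more coordinates per edge, and let $\mathbf g_e$ be the sum of their unit vectors, so that $\|\mathbf g_e\|^2=2$. For $e=uv$ and $0\le j\le6$, define

$$
P^e_j=(6-j)\,\mathbf e_u+j\,\mathbf e_v+h_j\,\mathbf g_e,\qquad h_j=\min(j,6-j).
$$

Exchanging $u$ and $v$ only reverses the numbering. The points with even $j$ are the sites of the path, and those with odd $j$ are its clients. Consecutive points have squared distance $1+1+2=4$. Hence (R1) holds with $\rho=2$.

For (R2), we find all clients $P^f_j$ at squared distance less than $16$ from a given point $P^e_i$.

*Same edge.* The squared distance is $2(i-j)^2+2(h_i-h_j)^2$. It is at least $18$ if $|i-j|\ge3$. If $|i-j|=2$, then $\{i,j\}$ is $\{1,3\}$ or $\{3,5\}$, and it equals $16$. So $|i-j|\le1$.

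*Edges sharing a vertex $u$.* Number both paths from $u$. The squared distance is

$$
(i-j)^2+i^2+j^2+2h_i^2+2h_j^2 .
$$

For $j\in\{3,5\}$ it is at least $27$. For $j=1$, it equals $16$ at $i=2$ and exceeds $16$ for $i\ge3$. So $j=1$ and $i\le1$.

*Disjoint edges.* The two points have disjoint supports, and each has squared norm at least $18$. No client qualifies.

Thus, if $P^e_i$ is within one position of an endpoint $u$, all qualifying clients are incident to $u$. Otherwise they form one client or two consecutive clients of the same path. This proves (R2).

**The pool.** Take $M=\lceil3/\xi\rceil$ copies of each client, one copy of each site, and the origin as $\mathbf s^0$. The origin is at distance greater than $4$ from every client. We have

$$
mM\le n=mM+S+1\le2mM,\qquad S\le2m\le\xi n .
$$

If $\tau(G)\le k$, Lemma 1 gives a batch that covers all clients at radius $2$. At most $S\le\Xi$ points remain, so $OPT\le2$.

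If $\tau(G)>(1+\theta)k$, then $\tau(H)>b+\theta k$. Set $c=\theta/36$. A batch of size at most $(1+c)b$ has at most $b+\theta k/2$ points. By Lemma 1, it leaves more than $\theta k/2\ge\theta m/18$ clients at distance at least $4$. Counting copies, these are more than $\theta mM/18\ge cn$ pool points. ∎

## D Proof for Corollary 1

Run the learner on an instance of Theorem 2 and report every label as zero, including those of $\mathbf s^0$. Let $\mathbf s^1$ be the set it queries, and let $g$ be the distance to the points of $\mathbf s^0\cup\mathbf s^1$.

Both $g$ and $-g$ are 1-Lipschitz and agree with all reported labels. The learner therefore makes the same predictions for both. At a point where $g\ge4$, its error is at least $4$ for one of them.

In the first case of Theorem 2, $\alpha\cdot OPT<4$. The learner's guarantee then implies that at most $2\Xi\le cn$ pool points have $g\ge4$. In the second case, more than $cn$ points do. Counting these points distinguishes the two cases in polynomial time. ∎

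## E Proof for Theorem 3

**Feasibility.** The value $OPT$ is zero or a pairwise distance. At $r=OPT$, let $y$ indicate an optimal batch, and let $w$ indicate the points of $U$ within distance $r$ of it. No point of $U$ is within distance $r$ of $\mathbf s^0$, so (2) holds. The algorithm therefore finds $r\le OPT$.

**Packing.** Suppose $z_0,\dots,z_t$ lie in a Euclidean ball with center $o$ and radius $r$. Then

$$
\sum_{i<j}\|z_i-z_j\|^2=(t+1)\sum_i\|z_i-o\|^2-\Bigl\|\sum_i(z_i-o)\Bigr\|^2\le(t+1)^2r^2 .
$$

There are $t(t+1)/2$ pairs, so some pair is within distance $\alpha_tr$. For $t=1$, the triangle inequality gives the same conclusion in every metric.

Representatives are more than $\alpha_tr$ apart. Each ball of radius $r$ therefore contains at most $t$ of them. Writing $R$ for the set of representatives, (2) gives

$$
\sum_{i\in R}w_i\le t\sum_jy_j\le tb .
$$

**Coverage.** Each representative has the largest value of $w$ in its cell. Hence

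$$
\sum_{i\in R}w_i|C_i|\ge\sum_{i\in U}w_i\ge|U|-\Xi .
$$

The coefficients $w_i$ on the left lie in $[0,1]$ and sum to at most the integer $tb$. The left side is therefore at most the total size of the cells returned in Step 3. So at most $\Xi$ points of $U$ are farther than $\alpha_tr$ from the batch. Every point outside $U$ is within distance $\alpha_tr$ of $\mathbf s^0$.

Finally, the algorithm solves $O(n^2)$ linear programs of polynomial size. For rational Euclidean inputs, all distance comparisons can be made exactly on squared distances. ∎
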